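# Limits of shrinkage over all subsets of environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample cost of pooling dependent causal estimators as if they were independent, in the design where each subset of $q$ data environments supplies a two-stage least squares functional. This is the running example of the empirical Bayes framework of García Meixide and Ríos Insua, who leave open the gap to oracle generalized least squares. When all functionals are valid and residual variances are equal, pooling with a fixed heterogeneity parameter $\tau^2$ has variance at most $\frac98v_{\mathrm{GLS}}+\frac9{32}\tau^2$ for every $q$. Both constants are optimal, and we find their analogues for any number of shared nuisance parameters. When residual variances are unrestricted, the worst-case risk is $(1+o(1))2^{q-3}$ times the oracle's, even for the best data-dependent $\tau^2$. No nonrandom weighting that is monotone in the marginal variances brings this ratio below $(q-1)/3$, and $q-1$ is attainable. When the functionals are biased, with any joint law, averaging cannot reduce their determinant-weighted root mean squared bias by more than a factor $6q$ in a way that survives the removal of up to two environments. This order is attained.

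## 1 Introduction

A treatment is often observed in several hospitals, registries or regions that prescribe it at different rates. If these environments affect the outcome only through the treatment, every group of two or more of them yields an instrumental variable estimate of its effect. An analyst who does not want to choose a group can pool them all. Related averages over subsets of instruments are used in Mendelian randomization (Burgess et al., 2018) and in econometrics (Lee and Shin, 2021).

García Meixide and Ríos Insua (2026a), henceforth GR, place this design in a general empirical Bayes (EB) framework; García Meixide and Ríos Insua (2026b) review other designs with many identification functionals. Given estimators $\widehat\psi_1,\dots,\widehat\psi_J$ of a causal effect $\psi^*$, with marginal variances $v_j$, GR report

$$
\widehat\psi_{\mathrm{EB}}=\frac{\sum_j(v_j+\tau^2)^{-1}\widehat\psi_j}{\sum_j(v_j+\tau^2)^{-1}},\tag{1}
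$$

where $\tau^2$ is an estimated heterogeneity parameter. The weights come from a working independence model and ignore all covariances. GR ask how much this costs against oracle generalized least squares (GLS). They also suggest that centered identification biases average out at a rate close to $J^{-1/2}$. This would be exponentially fast in their Example 5, where $q$ environments give $J=2^q-q-1$ functionals.

Existing theory does not settle either point. Optimally weighted combinations of instrumental variable estimators are efficient (Angrist, 1991; Chen et al., 2016), and so are determinant-weighted averages of subset regressions (Wu, 1986), but neither uses the weights in (1). Guerre and Wang (2026) study inference for aggregates with estimated weights, and Cadahia (2026) illustrates the inefficiency of inverse-variance weights under correlation. The classical bound on such inefficiency is Kantorovich's inequality (see Bloomfield and Watson, 1975). Applied directly it gives nothing here, because the $J\times J$ covariance matrix has rank at most $q-1$. Some structure is indispensable, since two perfectly correlated estimators with different variances already make the oracle variance zero. We therefore work in the design of GR's Example 5.

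We make three contributions, summarized in Table 1. *First*, under equal residual variances we prove an oracle inequality with optimal constants that do not depend on $q$. It extends to any collection of independent linear data sources with shared nuisance parameters. *Second*, under unequal variances we show that (1) can be exponentially inefficient however $\tau^2$ is chosen. We also determine, within a factor of three, how far monotone reweighting can repair it. *Third*, we show that the best cancellation of biases that is stable under removing two environments has order $1/q$, not $2^{-q/2}$. Appendix A contains all proofs.

**Table 1.** Worst-case large-sample mean squared error when every functional is valid. The first row takes the worst case over $q$ as well.

| Residual variances | Weights | Worst case | Result |
|---|---|---|---|
| Equal | (1), fixed $\tau^2$ | $\theta v_{\mathrm{GLS}}+\frac9{32}\tau^2$ with $0.97\le\theta\le\frac98$, and $\theta=\frac98$ at $\tau^2=0$ | Theorem 1 |
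| Equal | (1), pairwise $\widehat\tau^2$ | unbounded multiple of $v_{\mathrm{GLS}}$ for $q\ge3$ | Proposition 3 |
| Unrestricted | (1), best $\tau^2$ | $(1+o(1))\,2^{q-3}v_{\mathrm{GLS}}$ | Theorem 4 |
| Unrestricted | best nonrandom monotone | between $\frac{q-1}3v_{\mathrm{GLS}}$ and $(q-1)v_{\mathrm{GLS}}$ | Theorem 5 |

## 2 Pooling over subsets of environments

We observe $n$ independent copies of $(Z,A,Y)$, where $Z\in\{1,\dots,q\}$ is the environment, $A$ a binary treatment and $Y$ an outcome with finite variance. Write $p_s=P(Z=s)>0$, $\pi_s=E[A\mid Z=s]$ and $y_s=E[Y\mid Z=s]$, and assume that the $\pi_s$ are not all equal. The two-stage least squares (2SLS) functional of a subset $S$ is the $p$-weighted regression slope of $y_s$ on $\pi_s$:

$$
\psi_S=\frac1{D_S}\sum_{\{s,s'\}\subseteq S}p_sp_{s'}(\pi_s-\pi_{s'})(y_s-y_{s'}),\qquad
D_S=\sum_{\{s,s'\}\subseteq S}p_sp_{s'}(\pi_s-\pi_{s'})^2.\tag{2}
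$$

We call $S$ *relevant* if $D_S>0$, and we pool the $J$ relevant subsets. Distinct propensities give $J=2^q-q-1$. Ties are allowed, and several of our examples use them.

Sections 3 and 4 assume exact identifiability, meaning $\psi_S=\psi^*$ for every relevant $S$. Let $\sigma_s^2=\operatorname{Var}(Y-\psi^*A\mid Z=s)>0$, and let $\bar\pi_S$ be the $p$-weighted mean propensity in $S$. As $n\to\infty$, the errors $\sqrt n(\widehat\psi_S-\psi^*)$ converge jointly to

$$
\xi_S=\frac{\sum_{s\in S}p_s(\pi_s-\bar\pi_S)u_s}{\sum_{s\in S}p_s(\pi_s-\bar\pi_S)^2},\qquad u_s\sim N(0,\sigma_s^2/p_s)\ \text{independent}.\tag{3}
$$

We work in this limit, so variances and $\tau^2$ are measured in units of $1/n$. Put $v_S=\operatorname{Var}\xi_S$, and let $\xi(\tau^2)$ be the average of the $\xi_S$ with weights proportional to $(v_S+\tau^2)^{-1}$.

The oracle variance $v_{\mathrm{GLS}}$ is the least variance of an affine combination of the $\xi_S$. By the Gauss–Markov theorem, no such combination beats the regression slope with weights $m_s=p_s/\sigma_s^2$. By (2) with $m$ in place of $p$, that slope is itself an average of the two-environment estimators. Hence

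$$
\frac1{v_{\mathrm{GLS}}}=\sum_{s<s'}\frac{m_sm_{s'}(\pi_s-\pi_{s'})^2}{m_1+\dots+m_q}
=\sum_{s<s'}\frac{m_s+m_{s'}}{m_1+\dots+m_q}\cdot\frac1{v_{\{s,s'\}}},\tag{4}
$$

where irrelevant pairs contribute zero.

The exclusion restriction of GR, that potential outcomes are independent of $Z$, makes the $\sigma_s^2$ equal when the treatment effect is constant. In general it does not restrict them. To see this, take $Y^0=0$ and $Y^1=\psi^*+L$, where $L$ is symmetric, equal to zero with high probability and otherwise large. Letting treatment in each environment depend on $|L|$ produces any prescribed $\pi_s\in(0,1)$ and $\sigma_s^2$ under exact identifiability. Letting it depend on the sign of $L$ produces any prescribed $y_s$.

## 3 An oracle inequality for working independence

The equal-variance case belongs to a wider model. Suppose that source $s$ reports a vector

$$
d_s\psi^*+X_s\eta+z_s,\qquad s=1,\dots,q,\tag{5}
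$$

where $d_s$ and $X_s$ are known, $\eta\in\mathbb R^h$ is a shared nuisance parameter, and the $z_s$ are independent standard normal vectors of any dimensions. Every subset of sources that identifies $\psi^*$ contributes its least squares estimator, with error $\xi_S$. Define $\xi(\tau^2)$ and $v_{\mathrm{GLS}}$ as before. Model (3) with equal $\sigma_s^2$ is a case of (5) with $h=1$, the nuisance parameter being the intercept.

**Theorem 1 (Sharp oracle inequality).** *In model (5), let $K=2^{h+1}$. For every $q$, every design and every fixed $\tau^2\ge0$,*

$$
\operatorname{Var}\xi(\tau^2)\le\frac{(K+2)^2}{8K}\,v_{\mathrm{GLS}}+\frac{(K-1)^2}{8K}\,\tau^2 .
$$

*For each $h$, neither constant can be lowered, however much the other is raised. In particular, in model (3) with equal residual variances,*

$$
\operatorname{Var}\xi(\tau^2)\le\tfrac98\,v_{\mathrm{GLS}}+\tfrac9{32}\,\tau^2 .
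$$

*Over these instrumental variable designs, with $q$ unrestricted and $\tau^2=t\,v_{\mathrm{GLS}}$, the supremum of $\operatorname{Var}\xi(\tau^2)/v_{\mathrm{GLS}}$ equals $9/8$ at $t=0$ and is at least $125/128+9t/32$ for every $t\ge0$.*

At $\tau^2=0$, working independence thus retains at least $8/9$ of the available precision, however unbalanced the environments are. The worst-case variance ratio depends only on the number of shared nuisance parameters. It equals $1$, $9/8$, $25/16$ and $81/32$ for $h=0,1,2,3$.

The loss has a simple source. Information that needs $h+1$ particular sources together appears in a fraction $1/K$ of the subsets. Information spread over many small sources appears at half strength in almost all of them. Pooling therefore underweights the first kind by a factor $K/2$.

By (2), every functional is an average of two-environment Wald ratios, so the larger subsets add no information. They are nevertheless what keeps the loss bounded.

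**Proposition 2 (Exact loss for symmetric families).** *In model (3) with $q\ge3$ and equal residual variances, pool with $\tau^2=0$ the relevant members of a nonempty permutation-invariant family of subsets of size at least two. Let $c_1$ members contain a given environment, let $c_2$ contain a given pair, and put $r=c_1/c_2$. The supremum over designs of the variance ratio to the oracle is $(1+r)^2/(4r)$.*

Pooling only the Wald ratios gives $r=q-1$ and a loss of $q^2/\{4(q-1)\}$. Pooling all subsets gives $r=2-2^{2-q}$. At $q=7$, the value in GR's simulation, the two losses are $2.04$ and $1.12$.

Theorem 1 concerns a fixed $\tau^2$. GR plug in the pairwise moment estimator, whose limit on our scale is

$$
\widehat\tau^2=\Big[\frac1{J(J-1)}\sum_{\{S,S'\}}\big\{(\xi_S-\xi_{S'})^2-v_S-v_{S'}\big\}\Big]_+ .
$$

One weak functional can dominate this sum.

**Proposition 3 (Unbounded loss of the pairwise plug-in).** *Fix $q\ge3$ and $C<\infty$. There is a design with equal shares, equal residual variances and distinct propensities in which $\operatorname{Var}\xi(0)=v_{\mathrm{GLS}}$, but $P\{\xi(\widehat\tau^2)^2>Cv_{\mathrm{GLS}}\}\ge0.3$.*

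The limit law of $\widehat\psi_{\mathrm{EB}}$ therefore depends on the plug-in, contrary to Proposition 5(i) of GR. On the original scale $\widehat\tau^2$ tends to zero, but the variances to which it is added do so at the same rate.

## 4 Lower bounds under unequal variances

When the $\sigma_s^2$ differ, 2SLS is no longer efficient within each subset. The weights still use the correct marginal variances $v_S$, so one might expect them to compensate. The next result shows how badly this can fail. Put $\kappa=\max_s\sigma_s^2/\min_s\sigma_s^2$.

**Theorem 4 (Exponential loss for every hyperparameter).** *In model (3), every design satisfies*

$$
\frac{\operatorname{Var}\xi(0)}{v_{\mathrm{GLS}}}\le\min\Big\{2\kappa,\ \big(2^{(q-3)/2}+\sqrt q\,\big)^2\Big\}.
$$

*Conversely, as $q\to\infty$, there are designs with equal shares and $\kappa=q2^{q-2}$ for which*

$$
E\Big[\inf_{\tau^2\ge0}\xi(\tau^2)^2\Big]\ge(1-o(1))\,2^{q-3}\,v_{\mathrm{GLS}}.
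$$

The infimum is inside the expectation. The lower bound thus covers moment estimators, maximum marginal likelihood, and even a choice of $\tau^2$ made with knowledge of $\psi^*$. The bound $2\kappa$ shows that a loss of this size requires very unequal variances.

We next drop the form (1) and keep only the principle of weighting by marginal precision. Consider weights $w_S$ that sum to one, do not depend on the errors $u_s$, and satisfy one of the following conditions.

- **(W1)** *Monotonicity.* The weights are nonnegative, and $w_S\ge w_{S'}$ whenever $v_S<v_{S'}$. They may otherwise depend arbitrarily on the design.
- **(W2)** *Continuity.* The weights, which may be negative, are a continuous permutation-equivariant function of the vector $(v_S)$.

**Theorem 5 (Limits of weighting by marginal variances).** *Fix $q\ge3$ in model (3). Every rule satisfying (W1) or (W2) has*

$$
\sup_{\text{designs}}\ \frac{\operatorname{Var}\big(\sum_Sw_S\xi_S\big)}{v_{\mathrm{GLS}}}\ge\frac{q-1}3 .
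$$

*The rule that selects one functional of smallest variance satisfies (W1) and has ratio at most $q-1$ in every design.*

Reweighting can thus reduce the worst case from exponential to linear in $q$, and within these classes no further. These bounds concern the weighting device rather than the estimation problem: for fixed $q$, regression with estimated weights $m_s$ attains $v_{\mathrm{GLS}}$.

## 5 Cancellation of identification biases

Now let the functionals have biases $\varepsilon_S=\psi_S-\psi^*$, and let $(p_s,\pi_s,y_s)_{s\le q}$ be drawn from an arbitrary prior. Theorem 3 of GR obtains consistency from their condition (C2), which requires independent biases with mean zero. In this design, few functionals can satisfy it nontrivially.

**Proposition 6 (Linearly many independent biases).**

*(i) Suppose that $q\ge3$ and the propensities are almost surely distinct. If all $2^q-q-1$ biases are independent with mean zero, then they all vanish almost surely.*

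*(ii) A fixed family of almost surely relevant subsets whose biases are independent, centered and nondegenerate has fewer than $27q$ members. A family of $q-1$ members is possible.*

Dependent biases might still cancel at the rate $J^{-1/2}$, so we examine the pooled bias directly. If the $\psi_S$ are not all equal, the pairwise estimator of $\tau^2$ has a positive limit on the original scale, and the weights in (1) become equal. In every case, therefore, the limiting bias of $\widehat\psi_{\mathrm{EB}}$ is the plain average of the $\varepsilon_S$.

This one average can vanish by coincidence. A meaningful rate should persist when the study has one or two fewer environments. Let $b_R$ be the average of $\varepsilon_S$ over the relevant subsets disjoint from $R$, with $b_R=0$ if there are none. We compare it with the mean squared bias of a single functional,

$$
\bar\varepsilon^{\,2}=\frac{\sum_SD_S\,\varepsilon_S^2}{\sum_SD_S}.
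$$

The determinant weights $D_S$ discount functionals with a weak first stage. If shares and propensities are nonrandom and all biases have the same second moment, as in GR's working model, then $E\bar\varepsilon^{\,2}$ is that second moment.

**Theorem 7 (Optimal order of bias cancellation).** *For every $q$ and every prior,*

$$
\max_{|R|\le2}E\,b_R^2\ \ge\ \frac{E\,\bar\varepsilon^{\,2}}{32\,q^2}.
$$

*For every $q\ge8$ divisible by four, there is a prior with centered biases and $0<E\bar\varepsilon^{\,2}<\infty$ for which the left side is at most $64\,E\bar\varepsilon^{\,2}/q^2$.*

The lower bound needs neither independence nor centering. For exchangeable environments, it says that the pooled estimator built from $q-2$, $q-1$ or $q$ of them has root mean squared bias at least $(E\bar\varepsilon^{\,2})^{1/2}/(6q)$ in one of the three cases.

## 6 Discussion

In the subset design, the number of functionals is a poor guide to what pooling achieves. When each subset estimator is efficient, the redundant functionals bring working independence within a constant of the oracle at $\tau^2=0$. When the subset estimators are inefficient, many noisy and correlated functionals can outweigh a precise one. When they are biased, stable cancellation is limited to a factor of order $q$.

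The proofs build on three classical ideas. Averaging Gram determinants by the Cauchy–Binet formula goes back to Jacobi and underlies Wu (1986) and Dereziński and Mahoney (2019). The passage from spectral bounds to a variance ratio is Kantorovich's, in the form given by Bhatia and Davis (2000). Testing a function against a low-degree polynomial of the same sign is the device of Gotsman and Linial (1994).

Several questions remain. We have not found the exact worst case for each $\tau^2>0$ in Theorem 1, or the exact constants in Theorems 5 and 7. Under equal variances, we have analyzed only the pairwise estimator of $\tau^2$. The gap to the oracle in the other designs catalogued by GR, such as staggered adoption, is not addressed here.

## Appendix A. Proofs of main results

Stack the blocks of (5) into $d$, $X$ and $z$. Let $P_S$ be the coordinate projection onto the rows of the sources in $S$. Let $M_S$ be the orthogonal projection onto $\{x:P_Sx=x,\ X^\top x=0\}$, and put

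$$
I_S=d^\top M_Sd=\min_\beta\|P_S(d-X\beta)\|^2 .
$$

Then $I_S$ increases with $S$. The subset $S$ identifies $\psi^*$ exactly when $I_S>0$, and then $\xi_S=d^\top M_Sz/I_S$ and $v_S=1/I_S$.

After reparametrizing and rescaling, we may assume that $X$ has at most $h$ orthonormal columns, $X^\top d=0$ and $\|d\|=1$. Then $v_{\mathrm{GLS}}=1$ and $I_S\le1$. In model (3) with equal variances, $M_Sd$ has entries proportional to $\sqrt{p_s}(\pi_s-\bar\pi_S)\mathbf 1\{s\in S\}$, with a constant that does not depend on $S$.

We write $E_S$ for an average over a random subset $S$.

**Lemma 1.** *Suppose that $S$ contains any given set of at most $h+1$ sources with probability at least $c>0$. Let $g_S>0$, $M=E_S[g_SM_S]$ and $m=d^\top Md$. Suppose that*

$$
0<\lambda_-\le c\min_Sg_S,\qquad \lambda_+\ge\max_sE_S[g_S\mathbf 1\{s\in S\}].
$$

*Then the pooled error $E_S[g_SI_S\xi_S]/E_S[g_SI_S]$ has variance*

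$$
\frac{\|Md\|^2}{m^2}\le1+\frac{(\lambda_+-m)(m-\lambda_-)}{m^2}\le\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}.
$$

*Proof.* The pooled error equals $d^\top Mz/m$, which gives the variance formula. Since $M_S\preceq P_S$, we have $M\preceq\lambda_+I$.

Let $x$ be a unit vector with $X^\top x=0$, and put $Q=[X\ \ x]$. Then

$$
\det(Q^\top P_SQ)=\det(X^\top P_SX)\;x^\top M_Sx\le x^\top M_Sx .
$$

By the Cauchy–Binet formula, the left side is the sum of the squared maximal minors of $Q$ whose rows all belong to sources in $S$. The squares of all maximal minors sum to one, and each minor involves at most $h+1$ sources. Hence $x^\top Mx\ge\lambda_-$.

The orthogonal complement of the columns of $X$ is invariant under $M$ and contains $d$. On it, $(\lambda_+I-M)(M-\lambda_-I)\succeq0$. Thus $\|Md\|^2\le(\lambda_++\lambda_-)m-\lambda_+\lambda_-$, which is the first inequality. Maximizing over $m$ gives the second. ∎

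### Proof of Theorem 1

*Upper bound.* Let $S$ be uniform over all $2^q$ subsets, and put $t=\tau^2$ and $g_S=1/(1+tI_S)$. The EB weights are proportional to $g_SI_S$. In Lemma 1 we may take $\lambda_-=1/\{K(1+t)\}$.

Adding a source to $S$ cannot increase $g_S$, and $g_S=1-tg_SI_S$. Therefore

$$
E_S[g_S\mathbf 1\{s\in S\}]\le\tfrac12E_Sg_S=\tfrac12(1-tm)=:\lambda_+ .
$$

With $x=1/m$, the first inequality of Lemma 1 gives

$$
\operatorname{Var}\xi(t)-1\le\tfrac12(x-2-t)(1-\lambda_-x)\le\frac{\{1-(2+t)\lambda_-\}^2}{8\lambda_-}=\frac{\{(K-1)(1+t)-1\}^2}{8K(1+t)}.
$$

Expanding the square and using $1/(1+t)\le1$ bounds the last expression by $\{(K-2)^2+(K-1)^2t\}/(8K)$. Since $8K+(K-2)^2=(K+2)^2$, the inequality follows.

*Sharpness in model (5).* Fix $t\ge0$, and put $b=2/\{2+K(1+t)\}$ and $a=1-b$. All sources are scalar.

The first $h+1$ sources form a block. They have $d_s=\sqrt{a/(h+1)}$, and on their rows the columns of $X$ span the vectors with zero sum. Every proper subset of these rows of $X$ is linearly independent, so the block is informative only when it is complete. A further $k$ sources have $d_s=\sqrt{b/k}$ and $X_s=0$.

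Write $d=d'+d''$ for the two parts, and let $B$ be the event that $S$ contains the block, so that $P(B)=1/K$. Then

$$
M_Sd=\mathbf 1_B\,d'+P_Sd''.\tag{6}
$$

As $k\to\infty$, we have $I_S-a\mathbf 1_B\to b/2$ in probability. So $g_S$ approaches $g_1=1/\{1+t(a+b/2)\}$ on $B$ and $g_0=1/(1+tb/2)$ off $B$. By bounded convergence,

$$
\Big\|Md-\frac{g_1}K(d'+rd'')\Big\|\to0,\qquad r=\frac{1+(K-1)g_0/g_1}2 .
$$

It follows that

$$
\operatorname{Var}\xi(t)\to F(t):=\frac{a+r^2b}{(a+rb)^2}.\tag{7}
$$

At $t=0$ we have $r=K/2$ and $b=1/(1+r)$, so $F(0)=(K+2)^2/(8K)$. As $t\to\infty$,

$$
rb\to\frac{K-1}{K+1},\qquad \frac rt\to\frac{K(K-1)}{2(K+1)},\qquad\text{and hence}\qquad\frac{F(t)}t\to\frac{(K-1)^2}{8K}.
$$

Each constant is therefore optimal.

*Sharpness in model (3).* Here $K=4$. Put $\delta=1/k$. Take two large environments with shares $(1-\delta)/2$ and propensities $\frac12\pm\gamma$. Take $2k$ small ones with shares $\delta/(2k)$, half with propensity $\frac14$ and half with $\frac34$. Choose $\gamma$ so that $(1-\delta)\gamma^2/(\delta/16)=a/b$. Before normalization, $d$ has entries $\sqrt{p_s}(\pi_s-\frac12)$ and squared norm of order $\delta$, and $\gamma=O(\sqrt\delta)$.

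If $S$ contains neither large environment, then $\bar\pi_S=\frac12+o_P(1)$. Otherwise $\bar\pi_S$ is within $O(\delta)$ of the mean propensity of the large environments that $S$ contains. In all cases, replacing $\bar\pi_S$ by $\frac12$ in the small entries of $M_Sd$ causes a squared error $o_P(\delta)$. The large entries equal those of $d$ up to $O(\delta)$ if both large environments are present, and are $O(\delta)$ otherwise. After normalization, (6) thus holds up to a bounded $o_P(1)$ error, and (7) follows again.

With $x=3+2t$ we have $b=1/x$, and substitution in (7) gives

$$
F(t)=1+(x-1)\Big(\frac{3x^2-7x+6}{8x^2-10x+6}\Big)^2 .
$$

For $x\ge3$, the fraction equals

$$
\frac38-\frac{13x-15}{4(8x^2-10x+6)}\ \ge\ \frac38-\frac{13}{32(x-1)}\ >0 .
$$

Hence $F(t)\ge1+\frac9{64}(x-1)-\frac{39}{128}=\frac{125}{128}+\frac9{32}t$. ∎

### Proof of Proposition 2

Apply Lemma 1 with $g_S=1$ and $S$ uniform on the family. We may take $\lambda_+/\lambda_-=c_1/c_2=r$, which gives the upper bound.

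The variance ratio is unchanged by rescaling the shares or by an affine change of the propensities. Put $b=1/(1+r)$ and $a=1-b$, and take

$$
p\propto(1,1,\delta,\dots,\delta,\delta^2),\qquad \pi=\big(\delta\sqrt{a/2},\,-\delta\sqrt{a/2},\,0,\dots,0,\,\sqrt b\big).
$$

Let $|S|\ge2$. If $S$ meets $\{1,2\}$, then $\bar\pi_S$ is within $O(\delta^2)$ of the mean propensity of $S\cap\{1,2\}$. Otherwise $\bar\pi_S=O(\delta)$. As $\delta\to0$, the normalized vector $M_Sd$ therefore tends to

$$
\mathbf 1\{1,2\in S\}\big(\sqrt{a/2},-\sqrt{a/2},0,\dots,0\big)+\mathbf 1\{q\in S\}\big(0,\dots,0,\sqrt b\big).
$$

Summing over the family, the variance ratio tends to $(a+r^2b)/(a+rb)^2=(1+r)^2/(4r)$. ∎

### Proof of Proposition 3

With equal shares, $E_SM_S$ is invariant under permutations of the environments. It is thus a multiple of the identity on vectors with zero sum, and $\operatorname{Var}\xi(0)=v_{\mathrm{GLS}}$.

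Let $\pi_2\downarrow\pi_1$, with the other propensities fixed and distinct. Then $v:=v_{\{1,2\}}\to\infty$, while $v_{\mathrm{GLS}}$ and all other $v_S$ and $\xi_S$ remain bounded. The standard normal variable $\zeta=\xi_{\{1,2\}}/\sqrt v$ does not change, and

$$
\widehat\tau^2/v\to\rho:=(\zeta^2-1)_+/J .
$$

On $\{|\zeta|>1\}$, the normalized weight of $\{1,2\}$ tends to $\rho/\{\rho+(J-1)(1+\rho)\}>0$. So $|\xi(\widehat\tau^2)|\to\infty$ on this event, whose probability exceeds $0.31$. ∎

### Proof of Theorem 4

*Upper bounds.* Write $\xi_S=\sum_{s\in S}c_{S,s}u_s$. Suppose that every environment lies in at most $\Delta$ members of a family $\mathcal F$ of relevant subsets. By the Cauchy–Schwarz inequality,

$$
\operatorname{Var}\sum_{S\in\mathcal F}\frac{\xi_S}{v_S}
=\sum_s\operatorname{Var}(u_s)\Big(\sum_{S\in\mathcal F,\,S\ni s}\frac{c_{S,s}}{v_S}\Big)^2
\le\Delta\sum_{S\in\mathcal F}\frac1{v_S}.\tag{8}
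$$

Let $W_1$ be the total precision of the pairs and $W_2$ that of the larger subsets. Apply (8) to each family, and use $W_1+W_2\ge2\sqrt{W_1W_2}$:

$$
\sqrt{\operatorname{Var}\xi(0)}\le\frac{\sqrt{qW_1}+\sqrt{2^{q-1}W_2}}{W_1+W_2}\le\frac{\sqrt q+2^{(q-3)/2}}{\sqrt{W_1}} .
$$

By (4), $W_1\ge1/v_{\mathrm{GLS}}$. This proves the bound that does not involve $\kappa$.

For the other bound, put $H_S=\sum_{s\in S}p_s(\pi_s-\bar\pi_S)^2$, and let $H$ be its value on the full set. Then $H_S=D_S/\sum_{s\in S}p_s\ge D_S$, so $\sum_SH_S\ge2^{q-2}H$. Also $v_S\le\max_s\sigma_s^2/H_S$. Applying (8) to all relevant subsets gives $\operatorname{Var}\xi(0)\le2\max_s\sigma_s^2/H$. Finally, $v_{\mathrm{GLS}}\ge\min_s\sigma_s^2/H$.

*Lower bound.* Take equal shares, and split the environments into two sides of sizes $\lceil q/2\rceil$ and $\lfloor q/2\rfloor$, with propensities $\frac34$ and $\frac14$. A subset is relevant when it meets both sides. Up to a common factor, which we drop, $\xi_S$ is the difference between the means of $u_s$ over the two parts of $S$.

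On each side, one *precise* environment has $\operatorname{Var}u_s=4/(q2^q)$. All others are *noisy*, with $\operatorname{Var}u_s=1$. The precise pair $S_0$ has $v_{S_0}=2^{-q}\cdot8/q$.

Every other relevant $S$ contains a noisy environment. If $S$ has $j$ members on that side, then $v_S\ge\max(j-1,1)/j^2\ge1/(2q)$. All but $o(2^q)$ subsets have $(1+o(1))q/4$ members on each side, and so have $v_S=(1+o(1))8/q$. Uniformly in $\tau^2$,

$$
\sum_{S\ne S_0}\frac1{v_S+\tau^2}\ge\frac{(1-o(1))2^q}{8/q+\tau^2},\qquad
\frac1{v_{S_0}+\tau^2}\le\frac{2^q}{8/q+\tau^2}.
$$

The normalized weights therefore satisfy $w_{S_0}\le\frac12+o(1)$, and $w_S\le(16+o(1))2^{-q}$ for $S\ne S_0$.

Let $u_\pm$ be the errors of the precise environments, and let $\bar u_\pm$ be the means of the noisy errors on each side. The weights are invariant under permutations of the noisy environments within a side. Hence

$$
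\xi(\tau^2)=\{\theta_+u_++(1-\theta_+)\bar u_+\}-\{\theta_-u_-+(1-\theta_-)\bar u_-\}
$$

for some $\theta_\pm\in[0,1]$. A subset $S\ne S_0$ with $j\ge1$ members on a side adds at most $w_S/j$ to that side's $\theta$. For a uniform subset, $j$ is binomial and $E_S[\mathbf 1\{j\ge1\}/j]=O(1/q)$. Thus $\theta_\pm=w_{S_0}+O(1/q)$ uniformly in $\tau^2$, and

$$
\inf_{\tau^2}|\xi(\tau^2)|\ge\big(\tfrac12-o(1)\big)|\bar u_+-\bar u_-|-O(1/q)\big(|\bar u_+|+|\bar u_-|\big)-|u_+|-|u_-| .
$$

The first term has $L^2$ norm $(1-o(1))q^{-1/2}$, and the others have norm $O(q^{-3/2})$. The expectation in the theorem is therefore at least $(1-o(1))/q$. Since $v_{\mathrm{GLS}}\le v_{S_0}=8/(q2^q)$, the claim follows. ∎

### Proof of Theorem 5

The coefficients of $1/v_{\{s,s'\}}$ in (4) sum to $q-1$. Some pair therefore has variance at most $(q-1)v_{\mathrm{GLS}}$, which proves the last assertion.

For the lower bound, let $\pi_1=\frac14$ and $\pi_2=\dots=\pi_q=\frac34$. Take $p_s\propto\gamma^s$, and choose the residual variances so that

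$$
\operatorname{Var}u_1=\delta,\qquad 1\le\operatorname{Var}u_2<\dots<\operatorname{Var}u_q\le1+\delta,
$$

with values that do not depend on $\gamma$. The relevant subsets are $S=\{1\}\cup T$, where $T\subseteq\{2,\dots,q\}$ is nonempty. Up to a common factor, $\xi_S$ is the $p$-weighted mean of $u_s$ over $T$, minus $u_1$. Averaging the pairs shows that $v_{\mathrm{GLS}}\le\delta+(1+\delta)/(q-1)$.

As $\gamma\to0$, $\xi_S\to u_{\min T}-u_1$ in $L^2$. For small $\gamma$, a smaller value of $\min T$ thus implies a strictly smaller $v_S$.

Let $\theta_s$ be the total weight of the $2^{q-s}$ subsets with $\min T=s$. Under (W1), $\theta_s\ge2\theta_{s+1}\ge0$, and so $\sum_{s'>s}\theta_{s'}\le\theta_s$. It follows that

$$
1=\sum_s\theta_s^2+2\sum_s\theta_s\sum_{s'>s}\theta_{s'}\le3\sum_s\theta_s^2 .
$$

The pooled variance is therefore at least $\frac13-o(1)$ as $\gamma\to0$. Letting $\delta\to0$ gives the ratio $(q-1)/3$.

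Under (W2), the vector $(v_S)$ tends to a constant vector as $\gamma,\delta\to0$. By continuity and equivariance, the weights tend to equality. Equal weights have $\theta_s=2\theta_{s+1}$, so the same bound applies. ∎

### Proof of Proposition 6

Put $e_s=y_s-\psi^*\pi_s$. By (2), $\varepsilon_S=N_S/D_S$, where

$$
N_S=\sum_{\{s,s'\}\subseteq S}p_sp_{s'}(\pi_s-\pi_{s'})(e_s-e_{s'}).\tag{9}
$$

(i) The bias of the full set is an average of the pair biases with strictly positive weights. Suppose that some pair bias is nondegenerate. By independence and centering, there is positive probability that it is positive, all other pair biases are nonnegative, and the bias of the full set is nonpositive. This is impossible. So all pair biases vanish, and by (9) all biases do.

(ii) We count sign patterns, as in standard bounds on the Vapnik–Chervonenkis dimension. Warren (1968) proved that $k\ge\ell$ polynomials of degree at most $\nu$ in $\ell$ real variables realize at most $(4e\nu k/\ell)^\ell$ patterns of strict signs.

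The $N_S$ have degree four in the $3q$ variables $(p_s,\pi_s,e_s)$. A family of $k$ independent, centered, nondegenerate biases realizes all $2^k$ patterns. If $x=k/(3q)\ge1$, it follows that $2^x\le16ex$. This fails for $x\ge9$, so $k<27q$.

For the example, fix distinct propensities, set $e_1=0$, and take $e_2,\dots,e_q$ to be independent random signs. The pairs $\{1,s\}$ form the required family. ∎

### Proof of Theorem 7

*Lower bound.* Fix a design, and let $S$ be uniform over all subsets. Put $f(S)=\varepsilon_S$ for relevant $S$, and $f(S)=0$ otherwise. Then $N_S=f(S)D_S$ for every $S$.

The functions $\chi_T(S)=(-1)^{|S\cap T|}$ are orthonormal. Write $\widehat f(T)=E_S[f\chi_T]$. By (9), $N$ lies in the span of the $\chi_T$ with $|T|\le2$.

Since $D_S\le D_{\{1,\dots,q\}}=4E_SD$, we have

$$
E_S[fN]=\bar\varepsilon^{\,2}E_SD,\qquad E_S[N^2]=E_S[f^2D^2]\le4\,\bar\varepsilon^{\,2}(E_SD)^2 .
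$$

The Cauchy–Schwarz inequality gives

$$
\sum_{|T|\le2}\widehat f(T)^2\ge\bar\varepsilon^{\,2}/4.\tag{10}
$$

Let $\mu_R=E_S[f\mid S\cap R=\varnothing]$. It equals $b_R$ times the conditional probability of relevance, so $|\mu_R|\le|b_R|$. Moreover $\mu_R=\sum_{T\subseteq R}\widehat f(T)$, and inversion gives

$$
\widehat f(T)=\sum_{R\subseteq T}(-1)^{|T|-|R|}\mu_R .
$$

Now average over the prior, and put $\beta^2=\max_{|R|\le2}Eb_R^2$. By Minkowski's inequality, $E\widehat f(T)^2\le4^{|T|}\beta^2$ for $|T|\le2$. Then (10) yields

$$
E\bar\varepsilon^{\,2}/4\le\{1+4q+8q(q-1)\}\beta^2\le8q^2\beta^2 .
$$

*Sharpness.* Let $q=4k$ with $k\ge2$. Rescaling the shares, changing the propensities affinely and rescaling the $e_s$ do not affect the ratio $|b_R|/\bar\varepsilon$. We may therefore take $p_s=1$, with $k$ environments of each of the types

$$
(\pi_s,e_s)=(1,0),\quad(-1,0),\quad(0,1),\quad(0,-1).
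$$

Call the first two types class 1 and the last two class 2. Let $W$ and $W'$ count the members of $S$ in the two classes, and put $U=\sum_{s\in S}\pi_s$ and $V=\sum_{s\in S}e_s$. Then

$$
N_S=-UV,\qquad D_S=(W+W')W-U^2\ge WW',\qquad E_SD=2k^2 .
$$

The two classes are sampled independently, with $E_S[U^2\mid W]\le W$ and $E_S[V^2\mid W']\le W'$. Also $N_S=0$ when $WW'=0$. Hence

$$
0<2k^2\bar\varepsilon^{\,2}=E_S[fN]\le E_S\Big[\frac{U^2V^2}{WW'}\,\mathbf 1\{WW'>0\}\Big]\le1 .\tag{11}
$$

Exchanging the two types within either class changes the sign of $f$. For $|R|\le2$, it follows that $\mu_R=0$ unless $R=\{s,s'\}$ with $s$ in class 1 and $s'$ in class 2. In that case $\mu_R=\widehat f(R)=c\,\pi_se_{s'}$, where by symmetry $c$ does not depend on $R$.

Since $N=-\frac14\sum\pi_se_{s'}\chi_{\{s,s'\}}$, with the sum over these $4k^2$ pairs, we get $E_S[fN]=-k^2c$. By (11),

$$
|c|=2\bar\varepsilon^{\,2}\le\sqrt2\,\bar\varepsilon/k .
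$$

Given $S\cap R=\varnothing$, the subset $S$ meets both classes, and so is relevant, with probability at least $(1-2^{1-2k})^2\ge49/64$. Therefore

$$
|b_R|\le\frac{64}{49}\cdot\frac{4\sqrt2\,\bar\varepsilon}q<\frac{8\,\bar\varepsilon}q .
$$

Multiplying all the $e_s$ by one random sign centers every bias and changes neither $|b_R|$ nor $\bar\varepsilon$. ∎
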